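\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\add}{\operatorname{add}}
\newcommand{\cT}{\mathcal T}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cV}{\mathcal V}
\newcommand{\refitem}{\par\medskip\noindent}

\begin{document}

\title{Asymptotically sparsest minimal realizations\\ and the trade-off between adders and delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that every strictly proper $p\times m$ transfer matrix of McMillan degree $n$ over a field with $q\le\infty$ elements has a minimal realization with at most
\[
 n+(1+o(1))\,\frac{n(m+p)}{1+\log_q\bigl(n/(m+p)\bigr)}
\]
nonzero entries as $n/(m+p)\to\infty$, and that almost all such matrices need asymptotically this excess over $n$. For $m+p\le n/\log^3 n$ we also determine the worst-case and typical number of adders in a linear sequential circuit, asymptotically and for every permitted number of delays. If the field is finite and $q,m,p$ are fixed, then for almost all transfer matrices the best circuit with $n$ delays has asymptotically twice as many adders as the best unrestricted circuit.
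\end{abstract}

\section{Introduction}

Linear sequential circuits are assembled from delays, adders and scalers (Gill 1966). Over finite fields they serve as sequence generators and as encoders of convolutional codes (Massey and Sain 1967, Rosenthal and York 1999). Realization theory settles how many delays are needed. A strictly proper transfer matrix $T$ of McMillan degree $n$ needs $n$ of them, and every minimal realization
\begin{equation}\label{real}
 T(s)=H(sI-F)^{-1}G
\end{equation}
gives a circuit with that number. Two questions remain. How cheap can a minimal realization be made? And is a minimal realization the right thing to build?

Earlier work on these questions falls into three groups. The first looks for normal forms with many zeros. Kalman (1965) obtained \eqref{real} with $F$ in Jordan form. Ito, Schmale and Wimmer (2002), motivated by sequential circuits and codes, obtained $F$ in Jacobson form over an arbitrary field. If the characteristic polynomial is irreducible, this form is a companion matrix and has up to $2n-1$ nonzero entries. No formula that is rational in the coefficients of the polynomial does better (Ma and Zhan 2013), and over a finite field no single zero pattern does better either (see Shitov 2017). Du and Li (2026) treat real and complex realizations with a prescribed pattern.

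The second group comes from hardware design. Wang and McCluskey (1988) and Wang et al.\ (2011) reduce the number of adders in a binary shift register whose polynomial has a special structure. Beierle et al.\ (2016) look for bases of $\mathbb F_{2^n}$ in which multiplication by a given element is cheap.

The third group is the asymptotic theory of circuits without memory. The counting method of Shannon (1949) and the constructions of Lupanov (1956), Nechiporuk (1963) and Pippenger (1980) give the worst-case cost of a large constant binary matrix; see Jukna and Sergeev (2013). For a fixed number of inputs and outputs these constructions do not reduce the order of the cost of a companion realization, since it has only a bounded number of dense rows.

In this paper we answer both questions asymptotically, for the worst case and for almost all $T$, uniformly in the field. The restrictions are that $n/(m+p)$ be large and, for the second question, that $m+p\le n/\log^3n$. Here $m$ and $p$ are the numbers of inputs and outputs. Over infinite fields the answers reduce to dimension counts, and the classical forms are essentially optimal. Over a fixed finite field they are not. For instance, every binary polynomial of degree $n$ is the characteristic polynomial of a matrix with at most $n+(1+o(1))n/\log_2n$ nonzero entries. Moreover, minimality has a price: for fixed $m$ and $p$ it doubles the number of adders. We know of no earlier $o(n)$ bound for the number of adders that holds for all transfer functions of degree $n$ and uses exactly $n$ delays.

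The idea of computing a table of short patterns once and using it many times is Lupanov's, and the use of tables on both sides of a matrix goes back to Nechiporuk and Pippenger. We also move coefficients along antidiagonals, as in the companion matrices of Fiedler (2003) and Eastman et al.\ (2014), and we use the retiming of Leiserson and Saxe (1991). The main new step is to fit such tables into a state space of dimension exactly $n$, for every transfer matrix.

\section{The cost of a realization}

Let $K$ be a field with $q$ elements, $2\le q\le\infty$. Let $\cT$ be the set of strictly proper $T\in K^{p\times m}(s)$ of McMillan degree $n\ge 1$. Put
\[
 N=n(m+p),\qquad L=\frac{n}{m+p},\qquad \ell(x)=1+\log_q x\quad(x\ge1),
\]
with $\ell(x)=1$ if $K$ is infinite. For $T=\sum_{\nu\ge1}C_\nu s^{-\nu}$ let $\mu(T)=(C_1,\dots,C_{2n})$. Let $0<\varepsilon<1$. If $K$ is finite, a subset of $\cT$ is called \emph{$\varepsilon$-small} if it has at most $\varepsilon|\cT|$ elements. If $K$ is infinite, it is called $\varepsilon$-small if its image under $\mu$ lies in an algebraic set of dimension less than $N$. We shall see that $\cT$ itself is never $\varepsilon$-small.

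Let $\wt(T)$ be the least total number of nonzero entries of $F,G,H$ in a minimal realization of $T$.

\begin{theorem}\label{thA}
For every $\varepsilon$ there is an $L_0$ such that, over any field and for all $n,m,p$ with $L\ge L_0$,
\[
 \wt(T)\le n+(1+\varepsilon)\frac{N}{\ell(L)}\quad\text{for all }T\in\cT,
\]
and $\wt(T)\ge n+(1-\varepsilon)N/\ell(L)$ for all $T$ outside an $\varepsilon$-small set.
\end{theorem}

A \emph{circuit} is a finite directed multigraph with $m$ input nodes, which have no incoming edges, and $p$ output nodes, which have no outgoing edges. Each edge is labelled $c$ or $cs^{-1}$ with $c\in K\setminus\{0\}$. Edges of the second kind are \emph{delays}, and every directed cycle must contain one. The signal at a non-input node is the sum, over its incoming edges, of the label times the signal at the tail. Thus an entry of the transfer matrix is the sum of the label products of all walks from an input to an output. A node with $k\ge1$ incoming edges costs $k-1$ \emph{adders}. Scalers and branching are free.

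For $n\le d\le\infty$ let $\add(T,d)$ be the least number of adders in a circuit for $T$ with at most $d$ delays. Define
\[
 \Delta=\min\Bigl\{\max\{d,N\},\ \frac{Nn}{\min\{m,p\}}\Bigr\}.
\]

\begin{theorem}\label{thB}
For every $\varepsilon$ there is an $n_0$ such that, over any field and for $n\ge n_0$, $m+p\le n/(\log_2n)^3$ and $n\le d\le\infty$,
\[
 \add(T,d)\le(1+\varepsilon)\frac{N}{\ell(\Delta)}\quad\text{for all }T\in\cT,
\]
and $\add(T,d)\ge(1-\varepsilon)N/\ell(\Delta)$ for all $T$ outside an $\varepsilon$-small set.
\end{theorem}

For fixed $m$ and $p$ the number $\Delta$ has the order of $\min\{d,n^2\}$. This gives the following law.

\begin{corollary}
Fix a finite field, $m$, $p$ and a real number $c\in[1,2]$. As $n\to\infty$, a proportion of $\cT$ tending to one satisfies
\[
 \add(T,\lfloor n^c\rfloor)\sim\frac{N}{c\log_qn},\qquad
 \add(T,\infty)\sim\frac{N}{2\log_qn}.
\]
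In particular $\add(T,n)\sim2\add(T,\infty)$ for these $T$.
\end{corollary}

The proof of Theorem \ref{thA} also yields a result on single matrices.

\begin{theorem}\label{thC}
Let $K$ be finite and $n\ge n_0(\varepsilon)$. Every nonderogatory matrix in $K^{n\times n}$ is similar to a matrix with at most $n+(1+\varepsilon)n/\ell(n)$ nonzero entries. For all but a proportion $\varepsilon$ of the monic irreducible $\chi$ of degree $n$, every matrix with characteristic polynomial $\chi$ has at least $n+(1-\varepsilon)n/\ell(n)$ nonzero entries.
\end{theorem}

\section{Notation and standard facts}

We write $\log=\log_2$. All estimates $O(\cdot)$ and $o(\cdot)$ are uniform in $K,m,p,d$ and $T$. They may depend on $\varepsilon$ and on an integer $R$ introduced below. Note that
\[
 NL=n^2,\qquad N/L=(m+p)^2,\qquad \ell(x^t)\ge t\,\ell(x)\quad(0\le t\le1).
\]
Over a finite field there are at least $q^t/(2t)$ monic irreducible polynomials of degree $t$.

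We use the polynomial model of the state space (Fuhrmann 1976, Kailath 1980). Let $T=PQ^{-1}$ be a right coprime factorization in which $Q$ is column reduced. The column degrees $k_1,\dots,k_m$ of $Q$ have sum $n$. Put
\[
 X=\{x\in K^{1\times m}[s]:\ \deg x_j<k_j\text{ for all }j\},
\]
and let $\cQ$ be the $K$-span of the rows of $Q$. The rows of $P$ lie in $X$, and $sX\subseteq X\oplus\cQ$. If the rows of $B$ form a basis of $X$, then there are unique constant matrices with
\begin{equation}\label{model}
 sB=FB+GQ,\qquad P=HB,
\end{equation}
and $(F,G,H)$ is a minimal realization of $T$. So we have to find a basis such that $s$ times each basis vector has few coordinates. Define $S:X\to X$ by $sx-Sx\in\cQ$. By observability, no proper $S$-invariant subspace of $X$ contains the rows of $P$.

\begin{lemma}\label{basic}
{\rm(a)} For all $T\in\cT$ we have $\wt(T)\le n+N$ and $\add(T,n)\le N$.

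{\rm(b)} If $K$ is finite, then $|\cT|\ge q^N/(4n)$. If $K$ is infinite, then the Zariski closure of $\mu(\cT)$ has dimension at least $N$.
\end{lemma}

\begin{proof}
(a) In a minimal realization choose a basis of the form $g_1,Fg_1,\dots,g_2,Fg_2,\dots$, where the $g_j$ are columns of $G$. Then $n$ of the $n+m$ columns of $(F,G)$ become unit vectors. At most $nm+np$ further entries of $F,G,H$ are nonzero. No row of $(F,G)$ vanishes, so the corresponding circuit has at most $N$ adders.

(b) Consider the triples in which $F$ is a companion matrix and the first column of $G$ is its standard cyclic vector. They have $N$ free entries. Distinct minimal triples of this kind are not similar, and so have distinct images under $\mu$. Such a triple is minimal if $\det(sI-F)$ is irreducible and $H\ne0$. This gives the bound for finite $K$. For infinite $K$ the minimal triples form a nonempty open subset of $K^N$. The polynomial map $\mu$ is injective on it, also over the algebraic closure, and the claim follows.
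\end{proof}

\section{A special case}

In this section $K$ is finite. We prove the upper bounds for transfer matrices whose state space consists of long delay lines and a small remainder made of chains.

Let $z\ge1$ be an integer, and let $e_j$ denote the unit row vectors. A \emph{splitting of order $z$} of $T$ consists of subspaces $W,Y$ of $X$ and vectors $y_{i,b}\in X$, $1\le i\le h$, $0\le b<\nu_i$, with the following properties.

\begin{itemize}
\item[(S1)] $W=\bigoplus_{j\in J}W_j$ with $J\subseteq\{1,\dots,m\}$. The space $W_j$ has a basis $s^a\varphi_je_j$, $0\le a<\kappa_j$, for some polynomial $\varphi_j\neq 0$. The \emph{heads} $s^{\kappa_j}\varphi_je_j$ and the rows of $P$ lie in $Y$.
\item[(S2)] The $y_{i,b}$ are a basis of a complement of $W$ in $X$, and the $y_{i,0}$ are a basis of $Y$. There are $f_i\in W$ such that, modulo $Y+\cQ$,
\[
 sy_{i,b}\equiv y_{i,b+1}\quad(b<\nu_i-1),\qquad sy_{i,\nu_i-1}\equiv f_i .
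\]
\item[(S3)] $h\le m+p$, $\sum_i\nu_i\le7(m+p)z$, and $f_i=0$ whenever $\nu_i<z$.
\end{itemize}

We identify $W_j$ with $K[s]/(s^{\kappa_j})$ by dropping the factor $\varphi_je_j$. Multiplication by $s$ in these rings defines a map $\sigma:W\to W$. For $w\in W$ the difference $sw-\sigma w$ is a combination of heads, and hence lies in $Y$.

\begin{theorem}\label{special}
Fix an integer $R\ge3$ and put $\theta=1/R$ and $\gamma=R^2/\bigl((R-1)(R-2)\bigr)$.

{\rm(a)} Suppose that $q<L^R$ and that $T$ has a splitting of order $\lceil L^{1-\theta}\rceil$. Then, as $L\to\infty$,
\[
 \wt(T)\le n+(\gamma+o(1))N/\ell(L).
\]

{\rm(b)} Suppose that $q<n^{3R}$, $m\le p$, $L\ge\log^3n$, and that $T$ has a splitting of order $\lceil2\sqrt L\,\rceil$. Then, as $n\to\infty$,
\[
 \add(T,d)\le(\gamma+o(1))N/\ell(\Delta).
\]
\end{theorem}

We prepare the proof with two lemmas. The first provides the tables.

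\begin{lemma}\label{cover}
Let $x_1,x_2\ge1$, $r=\lfloor R\,\ell(x_1x_2)\rfloor$ and $\rho=12Rr^2\log q$. There are sets $U,V$ of polynomials of degree less than $r$, with $|U|\le\rho x_1$ and $|V|\le\rho x_2$, such that every polynomial is congruent modulo $s^r$ to a sum
\[
 \sum_{i=1}^Rc_iu_iv_i,\qquad c_i\in K,\ u_i\in U,\ v_i\in V.
\]
\end{lemma}

\begin{proof}
Put $A=K[s]/(s^r)$, $M_1=\lceil2x_1\rceil$ and $M_2=\lceil x_2\rceil$. Choose elements $u_{i,\alpha}\in A$ and units $v_{i,\beta}\in A^\times$ independently and uniformly, for $i\le R$, $\alpha\le M_1$, $\beta\le M_2$. Fix $y\in A\setminus\{0\}$. Let $Z$ be the number of tuples $(c_i,\alpha_i,\beta_i)_{i\le R}$, with all $c_i\ne0$, for which $\sum_ic_iu_{i,\alpha_i}v_{i,\beta_i}=y$. Then
\[
 \mathbb EZ=\bigl((q-1)M_1M_2\bigr)^Rq^{-r}\ge(qx_1x_2)^Rq^{-r}\ge1.
\]
We claim that two distinct tuples, the second marked by primes, both represent $y$ with probability at most $(2r+1)q^{-2r}$.

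If $\alpha_i\ne\alpha_i'$ for some $i$, the two sums are independent and uniform. Now let $\alpha_i=\alpha_i'$ for all $i$, and condition on the $v$'s. The sums have the form $\sum\xi_i$ and $\sum\lambda_i\xi_i$, where the $\xi_i$ are independent and uniform and $\lambda_i=c_i'v_{i,\beta_i'}/(c_iv_{i,\beta_i})$. Let $k\le r$ be maximal such that all $\lambda_i$ agree modulo $s^k$. The pair of sums is uniform on a module with $q^{2r-k}$ elements, so the conditional probability is at most $q^{k-2r}$.

If $\beta_i=\beta_i'$ for all $i$, the $\lambda_i$ are constants. Then either $k=0$, or they have a common value different from $1$, in which case the sums cannot both equal $y$. If $\beta_i\ne\beta_i'$ for some $i$, then this $\lambda_i$ is a uniform unit, independent of the others. Hence $\Pr(k\ge t)\le2q^{-t}$ for $1\le t\le r$, and $\mathbb Eq^k\le2r+1$. The claim follows.

Thus $\mathbb EZ^2\le(2r+2)(\mathbb EZ)^2$, and the Cauchy--Schwarz inequality gives $\Pr(Z>0)\ge1/(4r)$. Repeat the experiment independently $\lceil4r^2\ln q\rceil\le4r^2\log q$ times. Each $y\ne0$ is missed every time with probability at most $q^{-r}$, so for some outcome none is missed. Let $U$ and $V$ consist of all elements drawn in this outcome.
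\end{proof}

The second lemma spreads each $f_i$ along its chain.

\begin{lemma}\label{slide}
Let a splitting of order $z$ be given. For each $i$ with $f_i\ne0$ let
\begin{equation}\label{dec}
 f_i=\sum_{c=0}^{z-1}\sigma^cg_{i,c},\qquad g_{i,c}\in W,
\end{equation}
and put $g_{i,c}=0$ for all other pairs $(i,c)$. By adding elements of $W$ to the $y_{i,b}$ with $b\ge1$ one can achieve
\begin{equation}\label{chain}
 sy_{i,b}\equiv y_{i,b+1}+g_{i,\nu_i-1-b}\pmod{Y+\cQ},\qquad0\le b<\nu_i,
\end{equation}
where $y_{i,\nu_i}=0$.
\end{lemma}

\begin{proof}
Let $f_i\ne0$, so that $\nu_i\ge z$. Put $w_0=0$ and $w_{b+1}=\sigma w_b-g_{i,\nu_i-1-b}$. Then $w_{\nu_i}=-f_i$. Since $sw_b\equiv\sigma w_b$, the vectors $y_{i,b}+w_b$ satisfy \eqref{chain}.
\end{proof}

Complete these $y_{i,b}$ by bases of the spaces $W_j$, each of which has only one vector that involves $s^{\kappa_j-1}$. The nonzero entries in \eqref{model} are then those of the matrix of $\sigma$, the coordinates of the $g_{i,c}$, and at most
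\begin{equation}\label{rest}
 (1+h+m)\sum_i\nu_i+mh+ph=O(Nz/L)
\end{equation}
others. The three terms account for the rest of \eqref{chain}, for the heads, and for $H$.

\medskip\noindent{\bf Proof of Theorem \ref{special}(a).}
Let $z=\lceil L^{1-\theta}\rceil$. Apply Lemma \ref{cover} with $x_1=L^{1-2\theta}$ and $x_2=1$, and let $U_0$ be the set of products $uv$ reduced modulo $s^r$. We have $r=O(\log L)$ and $\rho=O(\log^3L)$, so $|U_0|\le zL^{-\theta/2}$ for large $L$. Also $r\ge(R-1)(1-2\theta)\ell(L)$, that is, $R/r\le\gamma/\ell(L)$.

We choose a basis and a decomposition \eqref{dec} in each $W_j$ separately. Write $\kappa=\kappa_j$, and let $f$ be the component of some $f_i$ in $W_j$. If $\kappa<z$, we keep the monomial basis and put $f$ into $g_{i,0}$. This costs at most $z$ coordinates. If $\kappa\ge z$, let
\[
 \tau=\lceil\kappa/z\rceil\,|U_0|\le2\kappa L^{-\theta/2},\qquad\kappa'=\kappa-\tau>0 .
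\]
A \emph{site} is a multiple $a\ge0$ of $z$ with $a+r\le\kappa'$. Give each pair $(a,u)$, where $a$ is a site and $u\in U_0$, its own exponent $t=t(a,u)$ with $\kappa'\le t<\kappa$. In the monomial basis replace $s^t$ by
\[
 b_{a,u}=s^{t}+s^au .
\]
Since $\deg(s^au)<\kappa'$, we obtain a basis again. In this way the table becomes part of the state space without increasing its dimension. Only one basis vector involves $s^{\kappa-1}$, and every monomial has at most $r+1$ coordinates. All but $\tau+1$ basis vectors are mapped by $\sigma$ to basis vectors. Hence the matrix of $\sigma$ on $W_j$ has at most $\kappa+(\tau+1)(r+1)^2$ nonzero entries.

Let $e\ge 0$ be a multiple of $r$ with $e+r\le\kappa'$. The part of $f$ in the degrees $e,\dots,e+r-1$ is a linear combination of $R$ polynomials $s^eu$ with $u\in U_0$. Write $e=a+c$ with a site $a$ and $0\le c<z$. Then
\[
 \sigma^cb_{a,u}=s^eu+s^{t(a,u)+c}\quad\text{in }K[s]/(s^\kappa),
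\]
and the last term involves no degree below $\kappa'$. So after subtracting from $f$ at most $R\kappa/r$ scalar multiples of vectors $\sigma^cb_{a,u}$, we are left with at most $\tau+r$ monomials. We put these into $g_{i,0}$. The $g_{i,c}$ then have at most $R\kappa/r+(\tau+r)(r+1)$ coordinates in $W_j$ altogether.

Now sum over $i$ and $j$, using $\sum\kappa_j\le n$, $mh\le N/L$ and \eqref{rest}. The number of nonzero entries is at most
\begin{equation}\label{total}
 n+\frac{Rhn}{r}+O\bigl(r^2NL^{-\theta/2}\bigr).
\end{equation}
Since $hn\le N$ and $\ell(L)\le1+\log L$, this proves (a).\hfill$\square$

\medskip\noindent{\bf Proof of Theorem \ref{special}(b).}
Let $z=\lceil2\sqrt L\,\rceil$ and
\[
 \Lambda=\lfloor\Delta/N\rfloor,\qquad\Gamma=\max\{1,\lfloor\sqrt L/\Lambda\rfloor\}.
\]
Since $1\le\Lambda\le n/m$, we have
\[
 \tfrac12\sqrt L\le\Lambda\Gamma\le n/m,\qquad\Gamma\le\sqrt L,\qquad(\Gamma-1)\Lambda\le\sqrt L .
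\]
Apply Lemma \ref{cover} with
\[
 x_1=\frac{N^{1-\theta}\Lambda\Gamma}{n},\qquad x_2=\frac{N^{1-\theta}}{(m+p)\Gamma}.
\]
Both numbers are at least $N^{1/2-\theta}/2$, hence at least $1$ for large $n$. Their product is $N^{1-2\theta}\Lambda\ge(\Delta/2)^{1-2\theta}$. Therefore $R/r\le(\gamma+o(1))/\ell(\Delta)$. As $\Delta\le n^3$, the numbers $r$ and $\ell(\Delta)$ are $O(\log n)$, and $\rho=O(\log^3n)$. In particular $r\le\sqrt L$ for large $n$.

Let $f$ be the component of $f_i$ in $W_j$. Run through $e=0,r,2r,\dots$ while $e+r\le\kappa_j$. At step $e$ the current remainder is divisible by $s^e$. By Lemma \ref{cover} we can make it divisible by $s^{e+r}$ by subtracting $R$ scalar multiples of terms $s^euv$ with $u\in U$, $v\in V$. In the end fewer than $r$ monomials remain, and we put them into $g_{i,0}$.

For $t\ge0$ define the \emph{window}
\[
 I_{j,t}=\{a:\ t\Lambda\Gamma\le a<t\Lambda\Gamma+\Lambda,\ a+r\le\kappa_j\}.
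\]
Each $e$ above can be written as $a+c\Lambda$ with $a$ in a window and $0\le c<\Gamma$. If $v=\sum_{b<r}v_bs^b$, then
\[
 s^euv=\sum_{b<r}v_b\,\sigma^{c\Lambda+b}(s^au),\qquad c\Lambda+b<z .
\]
Let $w_{i,c,v}\in W$ be the sum of the vectors $s^au$, with their scalar factors, over all $j$ and all terms that belong to the triple $(i,c,v)$. Adding $v_bw_{i,c,v}$ to $g_{i,c\Lambda+b}$ for all $c,v,b$ gives a decomposition \eqref{dec}. We apply Lemma \ref{slide} to it and use the monomial basis of $W$.

To build the circuit, let $\omega$ be the column of input signals, and attach to each row vector $x$ the signal $xQ^{-1}\omega$. The rows of $Q$ give the inputs and the rows of $P$ give the outputs. A delay turns the signal of $sx$ into that of $x$. We use one delay for each of the $n$ basis vectors, and compute the signals that feed these delays in three stages.

\begin{enumerate}
\item For each nonempty window and each $u\in U$ compute $s^au$ for the largest $a$ in the window, using at most $r$ adders. Obtain $s^au$ for the other $a$ in the window with at most $\Lambda-1$ further delays. There are at most $n/(\Lambda\Gamma)+m\le2n/(\Lambda\Gamma)$ nonempty windows. So this stage takes at most $2r\rho N^{1-\theta}$ adders and $2\rho N^{1-\theta}(\Lambda-1)$ delays.
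\item Compute all $w_{i,c,v}$. This takes at most one adder for each term, hence at most $RN/r$ adders.
\item Form the right-hand sides of \eqref{model}. The $w_{i,c,v}$ require at most $h\Gamma|V|r\le r\rho N^{1-\theta}$ adders. The remaining monomials require at most $hmr\le Nr/L$. Everything else is covered by \eqref{rest}.
\end{enumerate}

Every cycle contains a delay, and the attached signals satisfy all node equations. Thus the circuit realizes $T$. Since $L\ge\log^3n$, it has
\[
 RN/r+O\bigl(N/\sqrt L+r\rho N^{1-\theta}\bigr)\le(\gamma+o(1))N/\ell(\Delta)
\]
adders. If $\Lambda=1$, it has exactly $n$ delays. If $\Lambda\ge2$, then $d\ge\Delta\ge N\Lambda$, and for large $n$ it has at most $n+N(\Lambda-1)\le d$ delays.\hfill$\square$

\section{Reduction to the special case}

The difficulty in finding a splitting is the last condition in (S3). With the obvious choice $\varphi_j=1$, a short chain may carry a nonzero $f_i$. For a scalar transfer function this comes from large partial quotients in its continued fraction. We avoid the difficulty by a suitable choice of the $\varphi_j$.

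\begin{theorem}\label{split}
Let $K$ be finite, and let $z\ge1$ be an integer with $\log L\le z\le L$. Then every $T\in\cT$ has a splitting of order $z$.
\end{theorem}

\begin{proof}
Let $\cV$ be the $K$-span of the rows of $s^bP$ and $s^bQ$ for $0\le b\le z$. Let $E_j$ be the space of $j$-th entries of those vectors in $\cV$ whose first $j-1$ entries vanish. Then $\sum_j\dim E_j=\dim\cV\le(m+p)(z+1)$, and the elements of $E_j$ have degree at most $k_j+z$. Put
\[
 t_j=\dim E_j+\lfloor\log(k_j+z)\rfloor+2 .
\]
The nonzero elements of $E_j$ together have fewer than $q^{\dim E_j}(k_j+z)/t_j\le q^{t_j}/(2t_j)$ monic irreducible factors of degree $t_j$. So some polynomial $\varphi_j$ of degree $t_j$ divides none of them. By looking at the first nonzero entry of a vector we see that
\begin{equation}\label{sep}
 \cV\cap\bigoplus_{j=1}^mK[s]\varphi_je_j=0 .
\end{equation}

Let $\kappa_j=k_j-t_j-1$ and $J=\{j:\kappa_j>0\}$. Define $W$ as in (S1), and let $Y$ be spanned by the heads and the rows of $P$. Then $Y\subseteq X$ and $h=\dim Y\le m+p$. By concavity of the logarithm, and since $n/m+z\le2L(1+p/m)$,
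\begin{align*}
 n-\dim W\le\sum_{j=1}^m(t_j+1)&\le(m+p)(z+1)+m\bigl(\log(n/m+z)+3\bigr)\\
 &\le(m+p)(z+1)+m(z+4)+2p\le7(m+p)z .
\end{align*}

Next we show that
\begin{equation}\label{key}
 W\cap\sum_{b=0}^zs^b(Y+\cQ)=0 .
\end{equation}
An element $f$ of the intersection has the form $v+\sum_{j\in J}\psi_js^{\kappa_j}\varphi_je_j$ with $v\in\cV$ and $\psi_j\in K[s]$. By \eqref{sep} we have $v=0$. For $j\in J$, the $j$-th entry of $f$ divided by $\varphi_j$ is then a multiple of $s^{\kappa_j}$ and has degree less than $\kappa_j$. Hence $f=0$.

In particular $W\cap Y=0$. Choose a complement $X'$ of $W$ in $X$ that contains $Y$. Let $S':X'\to X'$ be $S$ followed by the projection along $W$. Suppose that $Z\subseteq X'$ is $S'$-invariant and contains $Y$. Since $SW\subseteq W+Y$, the space $W+Z$ is $S$-invariant. It contains the rows of $P$, so $Z=X'$. Thus $(S',Y)$ is a controllable pair.

By the theorem of Brunovsk\'y (1970), which holds over any field, a controllable pair can be turned by feedback into a direct sum of shift chains. This means that $X'$ has a basis $y'_{i,b}$, $1\le i\le h$, $0\le b<\nu_i$, such that the $y'_{i,0}$ span $Y$ and $S'y'_{i,b}-y'_{i,b+1}\in Y$, where $y'_{i,\nu_i}=0$. Hence there are $f_{i,b}\in W$ with
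\[
 sy'_{i,b}\equiv y'_{i,b+1}+f_{i,b}\pmod{Y+\cQ}.
\]
Put $w_{i,0}=0$ and $w_{i,b+1}=\sigma w_{i,b}+f_{i,b}$. The vectors $y_{i,b}=y'_{i,b}+w_{i,b}$ and $f_i=w_{i,\nu_i}$ satisfy (S2). Iterating the congruences in (S2) gives
\[
 f_i\in s^{\nu_i}y_{i,0}+\sum_{b<\nu_i}s^b(Y+\cQ).
\]
If $\nu_i\le z$, then $f_i=0$ by \eqref{key}. This completes (S3).
\end{proof}

\noindent{\bf Proof of the upper bounds in Theorems \ref{thA}, \ref{thB} and \ref{thC}.}
Choose $R$ so that $\gamma$ and $1+1/R$ are less than $1+\varepsilon/2$.

If $q\ge L^R$, then $\ell(L)\le1+1/R$, and the bound in Theorem \ref{thA} follows from Lemma \ref{basic}(a). Otherwise it follows from Theorems \ref{split} and \ref{special}(a).

For $m\le p$ the bound in Theorem \ref{thB} follows in the same way from Lemma \ref{basic}(a) if $q\ge n^{3R}$, and from Theorem \ref{special}(b) otherwise. For $m>p$ take a circuit for the transpose $T^T$, and delete the internal nodes that lie on no walk from an input to an output. If $e$ edges and $v$ internal nodes remain, the circuit has at least $e-v-m$ adders. Reversing all edges gives a circuit for $T$ with the same delays and at most $e-v$ adders. The loss $m\le N/n$ is $o(N/\ell(\Delta))$.

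For Theorem \ref{thC} let $\chi=\sum_k\chi_ks^k$ be the characteristic polynomial. Take $P=1$ and $Q=\chi$, so that $L=n/2$ and $\ell(L)\sim\ell(n)$. Every matrix $F$ from \eqref{model} is similar to the given matrix. If $q\ge L^R$, the companion matrix suffices. Otherwise let $z=\lceil L^{1-\theta}\rceil$, $\varphi_1=1$, $\kappa=\kappa_1=n-z$, $Y=Ks^\kappa$ and
\[
 y_{1,0}=s^\kappa,\qquad y_{1,b+1}=sy_{1,b}+\chi_{n-1-b}s^\kappa\quad(b<z-1).
\]
These data satisfy (S1)--(S3) with $h=1$ and $f_1=-\sum_{k<\kappa}\chi_ks^k$, except that $P\notin Y$. That condition was used only to count the entries of $H$. So \eqref{total} with $h=1$ bounds the number of nonzero entries of $F$.\hfill$\square$

\section{Lower bounds}

We count the transfer matrices that have cheap realizations.

\begin{lemma}\label{countA}
Let $K$ be finite and $0\le E\le N/\ell(L)$. As $L\to\infty$, at most $q^{E\ell(L)+o(N)}$ matrices $T\in\cT$ have $\wt(T)\le n+E$. If $K$ is infinite, the $T$ with $\wt(T)<n+N$ form an $\varepsilon$-small set.
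\end{lemma}

\begin{proof}
Draw a graph on the inputs, states and outputs of a minimal realization, with one edge for each nonzero entry. By controllability it contains a forest with $n$ edges that is rooted at the inputs and contains all states. A diagonal change of basis makes the entries on this forest equal to $1$. If $\wt(T)\le n+E$, there are at most $E$ other edges. For infinite $K$ we thus have finitely many polynomial families with at most $E$ parameters, which proves the last assertion.

By observability every state has an outgoing edge. So at most $E$ states are leaves of the forest. Number the states in depth-first order. The forest is then determined by its word of $2(n+m)\le2N$ brackets, in which the symbol changes at most $2(E+m)$ times. The other edges occupy at most $E$ of the $n^2+N\le2NL$ possible positions. We use the inequality
\[
 \sum_{k\le A}\binom Mky^k\le(y/x)^Ae^{xM},\qquad0<x\le1\le y,
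\]
with $(x,y)=(1/\log L,1)$ for the forest and $(x,y)=(1/(L\log L),q)$ for the other edges. The number of triples is at most
\[
 (qL)^E(\log L)^{3E+2m}e^{4N/\log L}.
\]
Here $E\le N\log q/\log L$ and $m\le N/L$, so the last two factors are $q^{o(N)}$.
\end{proof}

\noindent{\bf Proof of the lower bounds in Theorems \ref{thA} and \ref{thC}.}
For Theorem \ref{thA} take $E=(1-\varepsilon)N/\ell(L)$ and compare Lemma \ref{countA} with Lemma \ref{basic}(b).

For Theorem \ref{thC} let $F$ have the irreducible characteristic polynomial $\chi$. Taking unit vectors for $G$ and $H$ gives a minimal realization with two more nonzero entries, and its transfer function has denominator $\chi$. By Lemma \ref{countA}, at most $q^{(1-\varepsilon)n+o(n)}$ irreducible polynomials $\chi$ admit an $F$ with fewer than $n+(1-\varepsilon)n/\ell(n)$ nonzero entries. There are at least $q^n/(2n)$ irreducible polynomials in all.\hfill$\square$

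\medskip
For Theorem \ref{thB} we first simplify the circuit. Delete the internal nodes that lie on no walk from an input to an output. Split nodes so that each adder is an internal node with two ordered incoming edges, and every other node has at most one. Then trace the edges that enter the adders and the outputs back to an adder or an input.

The result is a \emph{diagram}. It has $a$ adders and $2a+p$ \emph{ports}, two at each adder and one at each output. Each port, except possibly at a zero output, is fed by a \emph{wire} with a label $cs^{-k}$, $c\ne0$. The wire starts at a \emph{source}, that is, an input or an adder. We call $k$ the length of the wire. Every cycle has positive length, and every adder lies on a walk from an input to an output.

Let $d_v$ be the greatest length of a wire from the source $v$, or $0$ if there is none. Wires from different sources use disjoint edges of the circuit. Hence $\sum_vd_v$ is at most the number of delays.

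\begin{lemma}\label{countB}
Consider the diagrams with $a$ adders and $\sum_vd_v\le D$. If $K$ is finite, they have at most
\[
 \bigl(c_0\log(D+2)\bigr)^{a+m+p}\bigl(q(D+a+m)\bigr)^{a+p}
\]
transfer matrices, where $c_0$ is an absolute constant. For any $K$, their transfer matrices lie in finitely many families whose Markov parameters are polynomials in at most $a+p$ scalars.
\end{lemma}

\begin{proof}
Choose $D_v$ with $d_v\le D_v\le2d_v$ such that $D_v+1$ is a power of two. Call a wire from $v$ \emph{tight} if its length is $0$ or $D_v$. Consider the undirected graph of tight wires, and suppose that one of its components contains neither an input nor an output. Lengthen all wires entering this component by one, and shorten all wires leaving it by one. This changes neither the transfer matrix nor the length of a cycle. The affected wires were not tight, so their lengths stay in the ranges $[0,D_v]$. At least one wire enters the component. By repeating the step we therefore create a new tight wire and reduce the number of components.

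Eventually there is a forest of $a$ tight wires that joins each adder to exactly one input or output. By rescaling the signals at the adders we make the scalars on this forest equal to $1$. At most $a+p$ wires remain, and the last assertion follows.

Now number the adders and count the data.
\begin{itemize}
\item The $D_v$ can be chosen in at most $(3\log(D+2))^{a+m}$ ways.
\item Each port has no wire, a forest wire of length $0$, a forest wire of length $D_v$, or another wire. This gives at most $4^{2a+p}$ choices.
\item The sources of the forest wires can be chosen in at most $(a+m)^a$ ways.
\item Each other wire has at most $q\sum_v(D_v+1)\le2q(D+a+m)$ choices of source, length and scalar.
\end{itemize}
An adder is identified by a sequence of ports that leads back to it from an output. So the $a!$ numberings of a diagram give distinct data, and we may divide by $a!$. Since $(a+m)^a/a!\le e^{a+m}$, the bound follows.
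\end{proof}

\noindent{\bf Proof of the lower bound in Theorem \ref{thB}.}
Cutting every wire down to length at most $t+1$ does not change the first $t$ Markov parameters. If $K$ is infinite, take $t=2n$. By Lemma \ref{countB}, the $T$ with $\add(T,\infty)<N-p$ form an $\varepsilon$-small set. This suffices, because $p\le N/n$.

Let $K$ be finite. Put $m_0=\min\{m,p\}$, $\lambda=\lceil L\rceil$ and $\beta=\lceil n/m_0\rceil+\lambda=O(n/m_0)$. Call $T$ \emph{regular} if, in a minimal realization, the controllability and observability matrices with $\beta$ blocks both have rank $n$. By the algorithm of Ho and Kalman (1966), distinct regular matrices in $\cT$ differ in their first $2\beta$ Markov parameters.

We show that almost all $T$ are regular. Choose $(F,G,H)$ uniformly at random. Let $v_1,\dots,v_m$ be the columns of $G$, and put $v_{i+m}=Fv_i$. Given linearly independent $v_1,\dots,v_i$, the vector $v_{i+1}$ is uniform. So $v_1,\dots,v_{n-\lambda}$ are dependent with probability at most $\sum_{i<n-\lambda}q^{i-n}\le q^{-\lambda}$. If they are independent and $(F,G)$ is controllable, then $\lceil n/m\rceil$ blocks give rank at least $n-\lambda$, and each further block raises the rank until it is $n$. The same argument applies to $(F^T,H^T)$. Each $T\in\cT$ has $|GL_n(K)|\ge q^{n^2}/4$ minimal realizations. Hence at most $8q^{N-\lambda}$ matrices are not regular. By Lemma \ref{basic}(b) their proportion is at most $32nq^{-\lambda}=o(1)$.

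Finally let $A=(1-\varepsilon)N/\ell(\Delta)$, and suppose that $T$ is regular and $\add(T,d)\le A$. After cutting the wires with $t=2\beta$, we may take
\[
 D=\min\{d,\ (A+m)(2\beta+1)\}.
\]
Then $D+A+m=O(\Delta)$. Summing Lemma \ref{countB} over $a\le A$, we find that the number of such $T$ is at most
\[
 (N+1)\bigl(q\Delta\cdot O(\log\Delta)\bigr)^{A+m+p}=q^{(1-\varepsilon+o(1))N}.
\]
Here we used $(m+p)\ell(\Delta)=o(N)$. By Lemma \ref{basic}(b) this is $o(|\cT|)$.\hfill$\square$

\section{An example}

A small example shows both mechanisms of Section 4. It is not claimed to be optimal. Let $K=\mathbb Z_2$ and $T=1/\chi$, where
\[
 \chi=s^{15}+s^{13}+s^{11}+s^{10}+s^9+s^8+s^7+s^6+s^4+s^3+s^2+s+1 .
\]
The companion matrix of $\chi$ has $26$ nonzero entries, and the companion realization has $12$ adders.

\medskip\noindent(1.) \underline{A table entry as a state}

\smallskip\noindent
Take $\kappa=5$, the pattern $u=1+s$ and the basis vector $b_{0,u}=s^4+u$. Then
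\[
 \chi=s^{15}+(1+s^2+s^7+s^9)\,b_{0,u}.
\]
Let $x_k=s^k$ for $k\le3$, $x_4=b_{0,u}$ and $y_0=s^5$. Define $y_1,\dots,y_9$ by the third line of the following display. These fifteen polynomials form a basis of $X$, and \eqref{model} reads
\begin{align*}
 &sx_0=x_1,\qquad sx_1=x_2,\qquad sx_2=x_3,\\
 &sx_3=x_4+(x_1+x_0),\qquad sx_4=y_0+(x_2+x_1),\\
 &sy_k=y_{k+1}+x_4\quad(k=0,2,7),\qquad sy_k=y_{k+1}\quad(k=1,3,4,5,6,8),\\
 &sy_9=x_4+\chi,\qquad P=x_0 .
\end{align*}
The realization is minimal. Its matrix $F$ has $22$ nonzero entries, and its circuit has $8$ adders.

\medskip\noindent(2.) \underline{A delay in place of an adder}

\smallskip\noindent
The two sums in brackets satisfy $x_1+x_0=s^{-1}(x_2+x_1)$. We can therefore obtain the first by delaying the second, as in stage 1 of the proof of Theorem \ref{special}(b). The resulting circuit has $16$ delays and $7$ adders.

\bigskip\noindent{\bf References}

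\refitem{\sc Beierle, C., Kranz, T.,} and {\sc Leander, G.}, 2016, Lightweight multiplication in $GF(2^n)$ with applications to MDS matrices. {\em Advances in Cryptology, CRYPTO 2016}, Lecture Notes in Computer Science 9814 (Berlin: Springer), pp.\ 625--653.

\refitem{\sc Brunovsk\'y, P.}, 1970, A classification of linear controllable systems. {\em Kybernetika}, {\bf6}, 173--188.

\refitem{\sc Du, Y.,} and {\sc Li, J.S.}, 2026, Realizations of linear systems with prescribed sparsity patterns. arXiv:2603.28754.

\refitem{\sc Eastman, B., Kim, I.-J., Shader, B.L.,} and {\sc Vander Meulen, K.N.}, 2014, Companion matrix patterns. {\em Linear Algebra Appl.}, {\bf463}, 255--272.

\refitem{\sc Fiedler, M.}, 2003, A note on companion matrices. {\em Linear Algebra Appl.}, {\bf372}, 325--331.

\refitem{\sc Fuhrmann, P.A.}, 1976, Algebraic system theory: an analyst's point of view. {\em J.\ Franklin Inst.}, {\bf301}, 521--540.

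\refitem{\sc Gill, A.}, 1966, {\em Linear Sequential Circuits} (New York: McGraw-Hill).

\refitem{\sc Ho, B.L.,} and {\sc Kalman, R.E.}, 1966, Effective construction of linear state-variable models from input/output functions. {\em Regelungstechnik}, {\bf14}, 545--548.

\refitem{\sc Ito, N., Schmale, W.,} and {\sc Wimmer, H.K.}, 2002, Minimal state space realizations in Jacobson normal form. {\em Int.\ J.\ Control}, {\bf75}, 1092--1099.

\refitem{\sc Jukna, S.,} and {\sc Sergeev, I.}, 2013, Complexity of linear Boolean operators. {\em Found.\ Trends Theor.\ Comput.\ Sci.}, {\bf9}, 1--123.

\refitem{\sc Kailath, T.}, 1980, {\em Linear Systems} (Englewood Cliffs: Prentice Hall).

\refitem{\sc Kalman, R.E.}, 1965, Irreducible realizations and the degree of a rational matrix. {\em J.\ Soc.\ Ind.\ Appl.\ Math.}, {\bf13}, 520--544.

\refitem{\sc Leiserson, C.E.,} and {\sc Saxe, J.B.}, 1991, Retiming synchronous circuitry. {\em Algorithmica}, {\bf6}, 5--35.

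\refitem{\sc Lupanov, O.B.}, 1956, On rectifier and contact-rectifier circuits. {\em Dokl.\ Akad.\ Nauk SSSR}, {\bf111}, 1171--1174.

\refitem{\sc Ma, C.,} and {\sc Zhan, X.}, 2013, Extremal sparsity of the companion matrix of a polynomial. {\em Linear Algebra Appl.}, {\bf438}, 621--625.

\refitem{\sc Massey, J.L.,} and {\sc Sain, M.K.}, 1967, Codes, automata, and continuous systems: explicit interconnections. {\em IEEE Trans.\ Automat.\ Control}, {\bf AC-12}, 644--650.

\refitem{\sc Nechiporuk, E.I.}, 1963, Rectifier networks. {\em Dokl.\ Akad.\ Nauk SSSR}, {\bf148}, 50--53.

\refitem{\sc Pippenger, N.}, 1980, On the evaluation of powers and monomials. {\em SIAM J.\ Comput.}, {\bf9}, 230--250.

\refitem{\sc Rosenthal, J.,} and {\sc York, E.V.}, 1999, BCH convolutional codes. {\em IEEE Trans.\ Inform.\ Theory}, {\bf45}, 1833--1844.

\refitem{\sc Shannon, C.E.}, 1949, The synthesis of two-terminal switching circuits. {\em Bell System Tech.\ J.}, {\bf28}, 59--98.

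\refitem{\sc Shitov, Y.}, 2017, Three observations on spectra of zero-nonzero patterns. arXiv:1705.08765.

\refitem{\sc Wang, L.-T.,} and {\sc McCluskey, E.J.}, 1988, Hybrid designs generating maximum-length sequences. {\em IEEE Trans.\ Computer-Aided Design}, {\bf7}, 91--99.

\refitem{\sc Wang, L.-T., Touba, N.A., Brent, R.P., Xu, H.,} and {\sc Wang, H.}, 2011, On designing transformed linear feedback shift registers with minimum hardware cost. Technical Report UT-CERC-12-03, University of Texas at Austin.

\end{document}
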